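# Stable Universality of the Polynomial Mixer: Sharp Bounds on State Size and Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polynomial Mixer (PoM) replaces attention by a pooled state. Its universal approximation theorem bounds neither the size of this state nor the derivatives of the approximating network. We strengthen the theorem in both respects and prove matching lower bounds. Consider $n$ tokens of dimension $d$ and a total state of size $m$, small compared with $nd$. Every Lipschitz map can be approximated in $L^p$, $p<\infty$, with Jacobians bounded in $L^q$ if $q<\lceil m/2\rceil$. This is impossible if $q>\lceil m/2\rceil$. For non-integer $q$, the least sufficient state size is therefore exactly $2\lfloor q\rfloor+1$, however long the sequence. Above this threshold, the optimal ratio between the Jacobian norms of the network and of its target is of order $nd/m$. The upper bounds use two blocks and one mixer of degree one. The lower bounds hold at every depth, width and degree.

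## 1. Introduction

> *I could be bounded in a nutshell and count myself a king of infinite space.*
> *Hamlet*, Act II, William Shakespeare

The cost of attention grows quadratically with the number of tokens. Picard et al. [1] avoid this cost with the Polynomial Mixer, in which tokens communicate through a single sum. Their main theorem states that the resulting networks, called Polymorphers, approximate every continuous sequence-to-sequence map once a positional encoding is learned.

The argument follows Yun et al. [2]: quantize the input, give each context a code, and look up the answer. It does not control what happens between quantization cells, where the output may swing violently on a set of small measure. A network can thus be close to a 1-Lipschitz target while its average sensitivity to the input is enormous.

We ask whether this instability is an artifact of the proof or the price of a small state. The answer depends on the state size, with a sharp transition. A state of one or two numbers gives universality, but forces the average sensitivity to diverge as the error goes to zero. Three numbers keep it bounded, and two more control one further moment. Our main contributions are:

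- We prove a universal approximation theorem with a Jacobian bound that does not depend on the accuracy. It uses one mixer of degree one, whose size does not depend on the sequence length.
- We show that $\lceil m/2\rceil$ is the critical moment for state size $m$. This also holds for causal and block-causal models.
- We determine the optimal loss of sensitivity, which is of order $nd/m$.

## 2. Related Work

We discuss universality results for sequence models, and then the sources of our tools.

**Universality of token mixers.** After [2], Kajitsuka and Sato [3] reduced the number of attention layers to one. Cheng et al. [4] gave a criterion for $L^p$ universality that covers general mixers and can bound the number of mixing layers. These results do not control derivatives. De Feo [5] proves universality of Transformers in $C^k$ and Sobolev norms, using heads of total dimension at least $nd$ to gather the input. Furuya et al. [6] study Lipschitz-constrained Transformers. To our knowledge, no earlier result controls the derivatives of a universal sequence model whose mixing state has size independent of $n$.

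**Size of a pooled state.** Sumformers [7] are uniformly universal models based on sum pooling. For uniform approximation by Deep Sets, latent dimension $2nd+1$ suffices [8] and $(n-1)d$ is necessary [9]. Topological obstructions of this kind can disappear when small exceptional sets are allowed, as Kvalheim and Sontag show for autoencoders [10]. Our results describe the range between integral and uniform approximation.

**Tools.** The upper bound uses a variant of the Federer–Fleming projection onto the skeleton of a grid [11], and the sparse recovery principle that a generic matrix separates sparse vectors [12]. The closest analytic result is Hajłasz's theorem [13] that maps whose derivative has rank at most $m$ are weakly dense in $W^{1,q}$ for $q<m+1$. Passing through $\mathbb R^m$ is more restrictive, and we find that it roughly halves the critical exponent. Our main new step is to recover the projection, together with its derivative, from a sum of functions of single coordinates.

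The lower bounds combine a standard communication argument [14], the restriction of Sobolev maps to generic skeleta [15], and the van Kampen–Flores theorem [16]. The logarithmic bound is in the spirit of lower bounds for random embeddings into minor-free graphs [17].

## 3. Method

We recall the architecture (Sec. 3.1) and its causal variants (Sec. 3.2). We then state the results (Sec. 3.3) and relate them to the cost of mixing (Sec. 3.4).

### 3.1. Polymorphers and Their State Size

**Polynomial Mixer.** For $Z\in\mathbb R^{w\times n}$ with columns $Z_i$, the mixer of [1] with dimension $D$ and degree $k$ is

$$
\mathrm{PoM}(Z)_i=W_o\big[\sigma(W_sZ_i)\odot H(Z)\big],\qquad
H(Z)=\sum_{j=1}^n\sum_{a=1}^k\alpha_a\odot h(W_hZ_j)^a\in\mathbb R^D. \tag{1}
$$

Here $\sigma$ is the sigmoid, and the activation $h$, the powers and the product $\odot$ act entrywise.

**Polymorpher.** A block maps $Z$ to $Y+\mathrm{FF}(Y)$, where $Y=Z+\mathrm{PoM}(Z)$ and $\mathrm{FF}$ is a tokenwise two-layer network with biases. A Polymorpher of width $w\ge d$ pads $X\in\mathbb R^{d\times n}$ with zero rows, adds a learned positional encoding, applies finitely many blocks, and returns the first $d$ rows. The setting of [1] is $w=d$.

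The **state size** is the sum of the dimensions $D$ over all blocks. A block whose mixer is switched off has $D=0$.

We assume that $h$ is locally Lipschitz, and is $C^1$ with nonzero derivative on some open interval. The feed-forward activation is ReLU or any non-polynomial $C^1$ function. ReLU and GELU qualify for both roles.

### 3.2. Causal Sequences

With a mask, token $i$ uses the sum in (1) restricted to a set $V_i$ of visible tokens. The causal mask has $V_i=\{1,\dots,i\}$. A block-causal mask also includes the remaining tokens in the frame of $i$. A target $f$ *respects the mask* if its $i$-th output token depends only on the inputs in $V_i$. Models are unmasked unless stated otherwise.

### 3.3. Theoretical Analysis

Let $n\ge2$, and put

$$
N=nd,\qquad \nu=\lfloor n/2\rfloor,\qquad N_0=\nu d\ge N/3,\qquad \Omega=[0,1]^{d\times n}\cong[0,1]^N.
$$

Write $X=(x,y)$, where $x\in[0,1]^{N_0}$ collects the first $\nu$ tokens. We begin with the only property of the architecture that our lower bounds use.

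**Proposition 3.1 (Factorization).** *Let $g$ be a Polymorpher of state size at most $m$. For fixed $y$, its last $n-\nu$ output tokens have the form $\rho_y(\mathcal H_y(x))$, where $\mathcal H_y$ takes values in $\mathbb R^m$ and both maps are locally Lipschitz. The same holds with a causal or block-causal mask.*

*Proof.* Let $\mathcal H_y(x)$ list, for each block, the contribution of the first $\nu$ tokens to the sum in (1). Every later token sees this whole contribution. Given the list and $y$, the later tokens can therefore be computed block by block. The formulas for doing so are locally Lipschitz and make sense for any list in $\mathbb R^m$. ∎

As in [1], the error is $d_p(f,g)=(\int_\Omega\|f-g\|_p^p)^{1/p}$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Sensitivity is measured by the moments of the Jacobian:

$$
\|\nabla g\|_q=\Big(\int_\Omega|\nabla g(X)|^q\,dX\Big)^{1/q}.
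$$

The Sobolev space $W^{1,q}$ contains all Lipschitz maps. The **copy map** $f_*$ writes the first $\nu$ input tokens in positions $\nu+1,\dots,2\nu$, and zeros elsewhere. It is linear, and $\|\nabla f_*\|_q=1$.

**Theorem 3.2 (Stable universal approximation).** *Let $1\le p,q<\infty$ and $1\le m\le nd$. Put $r=\lfloor m/2\rfloor$ and $\bar r=\lceil m/2\rceil$.*

**(a)** *For every continuous $f:\Omega\to\mathbb R^{d\times n}$ and every $\varepsilon>0$, there is a Polymorpher $g$ with $d_p(f,g)\le\varepsilon$. It has two blocks, width $\max(d,m)$, and a single mixer, of dimension $m$ and degree one. If moreover $f\in W^{1,q}$ and $m\ge\max(3,\lfloor q\rfloor+\lceil q\rceil)$, then $g$ can be chosen to satisfy*

$$
\|\nabla g\|_q\le\Gamma\,\|\nabla f\|_q+\varepsilon,\qquad
\Gamma=30\Big(1+\frac1{r+1-q}\Big)\frac{nd}{m}. \tag{2}
$$

**(b)** *If Polymorphers $g_j$ of state size at most $m$ satisfy $d_p(f_*,g_j)\to0$, then*

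$$
\liminf_j\|\nabla g_j\|_q\ge\frac{N_0}{m}\ge\frac{nd}{3m}.
$$

**(c)** *Suppose that $N_0\ge2\bar r+1$. There are $c,\varepsilon_0>0$, depending only on $n,d,m,p,q$, with the following property. If $g$ has state size at most $m$ and $d_p(f_*,g)\le\varepsilon\le\varepsilon_0$, then*

$$
\|\nabla g\|_q\ge c\,\varepsilon^{-p(1/\bar r-1/q)}\ \ \text{ if } q>\bar r,
\qquad
\|\nabla g\|_1\ge c\log\frac1\varepsilon\ \ \text{ if } m\le2.
$$

*Parts (b) and (c) allow any depth, width, degree and weights.*

For $m\ge\max(3,2\lceil q\rceil)$, the optimal constant in (2) thus lies between $nd/(3m)$ and $60\,nd/m$. Taking $m=1$ in (a) recovers the theorem of [1] for finite $p$, since any compact domain lies in a cube to which $f$ extends continuously.

**Corollary 3.3 (Minimal state).** *Suppose that $N_0\ge2\lfloor q\rfloor+1$. Let $m^*(q)$ be the least state size with which every Lipschitz map is a $d_p$-limit of Polymorphers $g_j$ satisfying $\sup_j\|\nabla g_j\|_q<\infty$. Then*

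$$
m^*(q)=2\lfloor q\rfloor+1\qquad\text{if } q=1\text{ or } q \text{ is not an integer}.
$$

*For integers $q\ge2$, we have $m^*(q)\in\{2q-1,2q\}$.*

This follows directly from (a) and (c). Masks do not move the threshold.

**Proposition 3.4 (Causal masks).** *With a causal or block-causal mask, and for targets that respect it, Theorem 3.2 holds with $3n\Gamma$ in place of $\Gamma$. Corollary 3.3 is unchanged.*

The proof of (a) replaces the contextual mapping lemma of [1] by a statement that controls derivatives. Fix an integer $M\ge1$ and let $Q=[0,M]^N$. A *face* is a product $F=\prod_jF_j\subset Q$ in which each factor is an integer point or an interval between consecutive integers. Its *tent function* is

$$
t_F(x)=\big(\tfrac12-\operatorname{dist}_\infty(x,F)\big)_+ .
$$

For $K\ge1$, define an increasing $C^1$ staircase by

$$
\psi_K(v+t)=v+\delta\sinh(Kt)\quad(v\in\mathbb Z,\ |t|\le\tfrac12),\qquad \delta=\frac1{2\sinh(K/2)}.
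$$

For a matrix $A\in\mathbb R^{m\times N}$ with columns $a_j$, consider the pooled state

$$
H_K(x)=\sum_{j=1}^N\psi_K(x_j)\,a_j\in\mathbb R^m .
$$

**Lemma 3.5 (Contextual mapping with derivatives).** *Let $3\le m\le N$. For almost every $A$ and every face $F$ of dimension at most $r$, there are $\rho_K\in C^1(\mathbb R^m)$ such that $\rho_K\circ H_K\to t_F$ in $W^{1,\bar r}(Q)$ as $K\to\infty$.*

The staircase sends a typical input exponentially close to a grid point, at a different rate in each coordinate. The residual is then nearly sparse, and its leading coordinates can be read from the state on a logarithmic scale. Reading fails only when many coordinates cancel, which is rare enough not to affect the $L^{\bar r}$ norm of the gradient. The tent functions can then be assembled into an approximate projection onto the $r$-dimensional faces. Complete proofs are in the appendix.

### 3.4. Complexity and Sensitivity Analysis

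**What does linear-time mixing cost?** At width $d$, the dense projections in the mixers use $3ndm$ multiplications [1]. By (b), accurate copying needs average sensitivity at least $nd/(3m)$ in the limit. The product of the two is at least $n^2d^2$. For $3\le m\le d$, part (a) attains this product up to an absolute constant. The saving over attention is therefore paid for in sensitivity, at a rate that depth cannot improve.

**Scope of the bounds.** We do not bound the feed-forward widths or the weights. Stability refers to perturbations of the input, not to rounding of the state. If $m>d$, the construction widens the tokens.

The restriction $p<\infty$ is necessary for small states. If $m<N_0$, Proposition 3.1 and the Borsuk–Ulam theorem give two values of $x$ at distance one that produce the same copy; compare [9]. If $m=N$, Lemma B.1 below gives uniform approximation at width $N$. We make no claim about $p=\infty$ at width $d$.

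## 4. Conclusion

A single mixer of degree one and constant size gives universal approximation with bounded sensitivity. The critical moment for a state of size $m$ is $\lceil m/2\rceil$, and the optimal loss is of order $nd/m$. At each integer $q\ge2$, our bounds leave one state size undecided, namely $2q-1$.

# Appendix

We prove Lemma 3.5 (Sec. A), the upper bound (Sec. B), the lower bounds (Sec. C) and the causal extension (Sec. D).

## A. Proof of Lemma 3.5

In this section, constants may depend on $N$, $M$ and $A$, but not on $K$.

**The matrix.** Almost every $A$ has the following property:

$$
Az\ne0\quad\text{for every } z\ne0 \text{ with fewer than } m \text{ non-integer coordinates}. \tag{3}
$$

Indeed, for each set $S$ of $m-1$ indices and each nonzero integer vector $z'$ indexed by $S^c$, the determinant $\det[A_S\mid A_{S^c}z']$ is a nonzero polynomial in $A$. Property (3) holds when none of these countably many polynomials vanishes. It implies that any $m$ columns are independent, since a dependence could be rescaled to have a coefficient equal to $1$.

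**The staircase.** Put $s(t)=\frac12-\operatorname{dist}(t,\mathbb Z)$, the distance from $t$ to $\mathbb Z+\frac12$. From $\cosh^2=1+\sinh^2$ we get

$$
\psi_K'(t)=K\sqrt{\operatorname{dist}(\psi_K(t),\mathbb Z)^2+\delta^2}. \tag{4}
$$

If $0<s(t)<\frac12$, then as $K\to\infty$,

$$
\operatorname{dist}(\psi_K(t),\mathbb Z)\sim\tfrac12e^{-Ks(t)},\qquad \delta=o(e^{-Ks(t)}). \tag{5}
$$

Write $s_j=s(x_j)$ and $y=(\psi_K(x_j))_j$, so that $H_K(x)=Ay$. We will show that $t_F$ is the limit of

$$
T_F(x)=-\frac1{2K}\log\big(\operatorname{dist}(Ay,AF)^2+\delta^2\big).
$$

The squared distance to a closed convex set is $C^1$, so $T_F$ is a $C^1$ function of $H_K$. It is bounded uniformly in $K$, because $e^{-K/2}\le\delta\le1$.

**Step 1: the gradient.** Let $G$ be a face of dimension at most $r$. Let $S$ be its set of free coordinates, and let $v_j$, $j\notin S$, be its fixed coordinates. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the columns of $A_S$. Define

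$$
z=(y_j-v_j)_{j\notin S},\qquad B=\Pi A_{S^c},\qquad R_G(x)=\frac{|z|_\infty+\delta}{|Bz|+\delta}.
$$

Every vector in $\ker B$ extends to a vector in $\ker A$. Since $|S|+\bar r\le m$, property (3) shows that

$$
\text{a nonzero vector in }\ker B\text{ has at least }\bar r\text{ non-integer and at least }\bar r+1\text{ nonzero coordinates.} \tag{6}
$$

The matrix $A$ is injective on $F$. Let $Ay^*$, with $y^*\in F$, be the point of $AF$ nearest to $Ay$. Let $G\subset F$ be the face whose relative interior contains $y^*$. Then $Ay-Ay^*$ is orthogonal to the columns of $A_S$, so it equals $Bz$. Hence $\partial_jT_F=0$ for $j\in S$, and

$$
\partial_jT_F=-\frac{\psi_K'(x_j)}{K}\,\frac{\langle Bz,Be_j\rangle}{|Bz|^2+\delta^2}\qquad(j\notin S). \tag{7}
$$

By (4), $\psi_K'(x_j)\le K(|z|_\infty+\delta)$ for $j\notin S$. Therefore

$$
|\nabla T_F|\le C\max_{G\subset F}R_G. \tag{8}
$$

**Step 2: cancellations are rare.** Fix $G$ and write $\zeta=|z|_\infty\le M$. We claim that there is $\eta\in(0,1)$ such that, whenever $\zeta>0$ and $|Bz|\le\eta\zeta$, some set $J$ of $\bar r$ indices satisfies

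1. $\operatorname{dist}(z_j,\mathbb Z)\ge\eta\zeta$ for all $j\in J$;
2. if $\zeta\le\frac12$, then $|z_j|=\zeta$ for some $j\notin J$.

On the compact set $\frac12\le\zeta\le M$, this follows from the first assertion of (6). Otherwise, a limit of counterexamples would be a nonzero kernel vector with fewer than $\bar r$ non-integer coordinates.

For $\zeta\le\frac12$ we have $\operatorname{dist}(z_j,\mathbb Z)=|z_j|$. Apply the same compactness argument to $z/\zeta$, using the second assertion of (6). It shows that at least $\bar r+1$ coordinates have size at least $\eta\zeta$. Choosing $J$ among them, and omitting one index of maximal size, proves the claim.

Let $\lambda\ge\lambda_0:=1/\eta$. If $R_G(x)>\lambda$, then $|Bz|<\zeta/\lambda$, so the claim applies. Split this set of points $x$ according to $J$ and to whether $\zeta\le\frac12$. In each piece, fix all $x_j$ with $j\notin J$. Put $\zeta_0=M$ if $\zeta>\frac12$, and $\zeta_0=\zeta$ otherwise. By item 2, $\zeta_0$ is determined by the fixed coordinates. In both cases $\zeta\le\zeta_0\le2M\zeta$.

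The columns of $B_J$ are independent by (6). The inequality $|Bz|<\zeta_0/\lambda$ therefore confines $z_J$ to a set of volume at most $C(\zeta_0/\lambda)^{\bar r}$. By (4) and item 1, the injective map $x_J\mapsto z_J$ has Jacobian at least $(K\eta\zeta_0/2M)^{\bar r}$ at the points in question. Changing variables, integrating over the fixed coordinates and summing over the pieces gives

$$
\operatorname{vol}\{R_G>\lambda\}\le C(K\lambda)^{-\bar r}\qquad(\lambda\ge\lambda_0).
$$

We also have $R_G\le Ce^{K/2}$ everywhere. Since $\bar r\ge2$,

$$
\int_{\{R_G>\lambda_0\}}R_G^{\bar r}\le CK^{-\bar r}\Big(1+\int_{1}^{Ce^{K/2}}\frac{d\lambda}\lambda\Big)\le CK^{1-\bar r}\longrightarrow0. \tag{9}
$$

**Step 3: pointwise convergence.** Fix $x$ such that the $s_j$ are distinct and lie in $(0,\frac12)$. This holds almost everywhere. Let $v$ be the integer point nearest to $x$, so that $y\to v$.

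Suppose that $v\notin F$. Then $t_F$ vanishes near $x$, and $Av\notin AF$ by (3). Since $\psi_K'(x_j)/K\to0$, both $T_F(x)$ and $\nabla T_F(x)$ tend to zero.

Suppose that $v\in F$. Among the indices with $x_j\notin F_j$, let $i$ minimize $s_j$. Near $x$ we have $t_F=s_i=\frac12-|x_i-v_i|$. By (5), $\operatorname{dist}(y,F)\sim\frac12e^{-Ks_i}$.

It suffices to consider a sequence $K\to\infty$ along which the face $G$ of Step 1 is constant. We have $y^*\to v$, so $v\in G$. Let $l\notin S$ minimize $s_l$. By (5) and (6),

$$
Bz=z_l\,(Be_l+o(1)),\qquad Be_l\ne0,\qquad |z_l|\sim\tfrac12e^{-Ks_l}.
$$

Equations (4) and (7) now give $T_F(x)\to s_l$ and $\nabla T_F(x)\to-\operatorname{sign}(x_l-v_l)\,e_l$.

It remains to check that $l=i$. First, $|Bz|\le|A|\operatorname{dist}(y,F)$, so $s_l\ge s_i$. Next, the coordinates of $y-y^*$ outside $S$ form the vector $z$, and $A(y-y^*)=Bz$. As $A_S$ is injective, $|y-y^*|\le C|z|$. Thus $\operatorname{dist}(y,F)=O(e^{-Ks_l})$, which gives $s_i\ge s_l$.

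**Step 4: conclusion.** We have shown that $T_F\to t_F$ and $\nabla T_F\to\nabla t_F$ almost everywhere. The set where $\max_GR_G>\lambda_0$ has volume tending to zero. By (8) and (9), so does the $L^{\bar r}$ norm of $\nabla T_F$ on that set. Elsewhere $\nabla T_F$ is uniformly bounded. Dominated convergence completes the proof. ∎

## B. Proof of Theorem 3.2(a)

We first reduce the problem to sums of $C^1$ functions. The following lemma includes masks for later use. Without a mask, $V_i=\{1,\dots,n\}$.

**Lemma B.1 (Realization).** *Let $\phi_j\in C^1(\mathbb R^d;\mathbb R^m)$ and $\rho_i\in C^1(\mathbb R^m;\mathbb R^d)$. The map with output tokens*

$$
u_i(X)=\rho_i\Big(\sum_{j\in V_i}\phi_j(X_j)\Big)
$$

*is a limit in $W^{1,\infty}(\Omega)$ of Polymorphers with the architecture in Theorem 3.2(a).*

*Proof.* Two-layer networks approximate every $C^1$ map in $W^{1,\infty}$ on bounded sets. For non-polynomial $C^1$ activations, this is [18, Theorem 4.1]. For ReLU, approximate by a polynomial, write it as a sum of univariate polynomials of linear forms, and interpolate these piecewise linearly. The mixer below is $C^1$ near the inputs it receives. We may therefore replace the two maps $\mathrm{id}+\mathrm{FF}$ by arbitrary tokenwise $C^1$ maps. Such maps can be prescribed independently on disjoint compact sets.

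Let $w=\max(d,m)$ and $W_h=[I_m\ \ 0]$. Choose a positional encoding that puts the $n$ tokens in disjoint compact sets, and switch off the first mixer. Choose distinct $c_1,\dots,c_n\in\mathbb R^w$ with coordinates in an open interval where $h$ is $C^1$ and $h'\ne0$. Let the first block output

$$
Z_j=c_j+\gamma\,W_h^\top\big(\phi_j(X_j)/h'(W_hc_j)\big),
$$

where the division is entrywise and $\gamma>0$ is small.

In the second block take $k=1$, $\alpha_1=\mathbf 1$, $W_s=0$ and $W_o=(2\beta/\gamma)W_h^\top$, with $\beta>0$ fixed. As $\gamma\to0$,

$$
Z_i+\mathrm{PoM}(Z)_i=c_i'+\beta\,W_h^\top\sum_{j\in V_i}\phi_j(X_j)+o(1)\quad\text{in }C^1(\Omega),
$$

where $c_i'=c_i+(\beta/\gamma)W_h^\top\sum_{j\in V_i}h(W_hc_j)$.

For $i\ne l$, the distance $|c_i'-c_l'|$ either equals $|c_i-c_l|$ or tends to infinity. For small $\beta$ and then small $\gamma$, the tokens thus lie in disjoint closed balls around the points $c_i'$. On the $i$-th ball, let the last tokenwise map be $Y\mapsto\rho_i(W_h(Y-c_i')/\beta)$, padded with zeros. The output converges to $u$ in $C^1$. ∎

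The state $H_K(Mx)$ is a sum of $C^1$ functions of single tokens. It is therefore enough to approximate $f$ by maps $x\mapsto\rho(H_K(Mx))$ with $\rho\in C^1$.

The first assertion of (a) now follows by the usual quantization argument. Choose $A$ satisfying (3), which is possible for every $1\le m\le N$. The points $Av$, $v\in\mathbb Z^N\cap Q$, are distinct, so there is a bounded smooth $\rho$ with $\rho(Av)=f(v/M)$. Take $M$ large, and then $K$ large.

We turn to (2). The assumption on $m$ gives $m\ge3$, $q\le\bar r$ and $q<r+1$.

**Step 1: functions that can be decoded.** Fix $M$. Let $\mathcal C$ consist of those $u\in W^{1,q}(Q)$ whose $W^{1,q}$ distance to $\{\rho\circ H_K:\rho\in C^1(\mathbb R^m)\}$ tends to zero as $K\to\infty$. This is a closed linear space containing the constants. By Lemma 3.5, it contains $t_F$ whenever $\dim F\le r$.

The space $\mathcal C$ is stable under composition with $C^1$ functions of several variables that have bounded gradient, because such compositions are continuous on $W^{1,q}$. Moreover, $\sqrt{u^2+\eta^2}\to|u|$ in $W^{1,q}$ as $\eta\to0$. Hence $\mathcal C$ is also stable under finite maxima and minima.

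Let $s_{(1)}\le\dots\le s_{(N)}$ be the numbers $s_j$ in increasing order. Among faces with a given set $S$ of free coordinates, the largest value of $t_F$ is $\min_{j\notin S}s_j$. Consequently $s_{(i)}=\max_{\dim F=i-1}t_F$, and

$$
\ell:=\frac{s_{(1)}+\dots+s_{(r+1)}}{r+1}\in\mathcal C.
$$

Call $b\in\{\frac12,\frac32,\dots,M-\frac12\}$ a *wall*. For each coordinate $j$ and each wall $b$, almost everywhere,

$$
\max\{t_F:\ \dim F=r,\ F_j\subset(b,M]\}=\min\{(x_j-b)_+,\ s_{(r+1)}\}. \tag{10}
$$

To check this, consider three cases.

- If $x_j\le b$, both sides vanish.
- If $x_j>b+\frac12$, the constraint on $F_j$ does not affect the maximum, and both sides equal $s_{(r+1)}$.
- If $b<x_j<b+\frac12$, coordinate $j$ limits $t_F$ to $s_j=x_j-b$, whether it is free or not. The maximum is then the smaller of $s_j$ and the $(r+1)$-st smallest of the other $s_i$. This equals $\min(s_j,s_{(r+1)})$.

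Since $\ell\le s_{(r+1)}$, identity (10) shows that $\min\{(x_j-b)_+,\ell\}\in\mathcal C$. By symmetry, so is $\min\{(b-x_j)_+,\ell\}$. For $0<\tau<\frac12$, the map $\pi:Q\to Q$ defined by

$$
\pi_j(x)=\frac M2+\sum_b\frac{\min\{(x_j-b)_+,\ell\}-\min\{(b-x_j)_+,\ell\}}{2\max(\ell,\tau)}
$$

therefore has all its coordinates in $\mathcal C$.

**Step 2: the Jacobian of $\pi$.** We have $|\nabla\pi|\le C/\tau$ almost everywhere, with $C$ independent of $\tau$. On $\{\ell>\tau\}$, a better bound holds. Let $b_j$ be the wall nearest to $x_j$. Then

$$
\pi_j=b_j+\tfrac12\max\{-1,\min\{1,\theta_j\}\},\qquad\theta_j=(x_j-b_j)/\ell.
$$

In particular, $x$ and $\pi(x)$ lie in the same unit cube of the grid.

At most $r$ indices satisfy $|\theta_j|<1$. For these, $\nabla\pi_j=(e_j-\theta_j\nabla\ell)/(2\ell)$. The other rows vanish almost everywhere. As $|\nabla\ell|=(r+1)^{-1/2}$,

$$
|\nabla\pi|\le\frac1{2\ell}\Big(1+\sqrt{\frac r{r+1}}\Big)\le\frac1\ell\qquad\text{a.e. on }\{\ell>\tau\}. \tag{11}
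$$

Let $x$ be uniform in any unit cube of the grid. Then the $s_j$ are independent and uniform on $[0,\frac12]$. A union bound over sets of $r+1$ indices gives

$$
\mathbb P(\ell\le t)\le\binom N{r+1}\frac{(2(r+1)t)^{r+1}}{(r+1)!}\le(\Lambda t)^{r+1},\qquad \Lambda=\frac{2e^2N}{r+1}\le\frac{30N}m. \tag{12}
$$

Since $q<r+1$, we can integrate this tail. With Bernoulli's inequality, we obtain

$$
(\mathbb E\,\ell^{-q})^{1/q}\le\Lambda\Big(1+\frac q{r+1-q}\Big)^{1/q}\le\Gamma. \tag{13}
$$

This bound does not depend on $M$.

**Step 3: approximation of $f$.** By dilation about the centre of $\Omega$ and mollification, $f$ can be approximated by smooth maps, simultaneously in the uniform and $W^{1,q}$ norms. We may thus assume that $f$ is smooth and compactly supported on $\mathbb R^N$. Let $\omega_M$ bound the oscillations of $f$ and $\nabla f$ on cubes of side $1/M$, with $\omega_M\to0$. Put

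$$
u(x)=f\big(\pi(Mx)/M\big),\qquad x\in\Omega.
$$

On $\{\ell(Mx)>\tau\}$ we have $|u-f|\le\omega_M$. Applying (11) and (13) cube by cube, the $L^q$ norm of $\nabla u$ on this set is at most $\Gamma(\|\nabla f\|_q+\omega_M)$.

By (12), the remaining set has volume at most $(\Lambda\tau)^{r+1}$. There $u$ is bounded and $|\nabla u|\le C/\tau$. Its contributions to $d_p(f,u)^p$ and $\|\nabla u\|_q^q$ are thus $O(\tau^{r+1})$ and $O(\tau^{r+1-q})$. Both vanish as $\tau\to0$. For large $M$ and then small $\tau$, the map $u$ satisfies the two required estimates with $\varepsilon/2$ in place of $\varepsilon$.

By Step 1, there are $C^1$ functions $\pi_K$ of $H_K$ that converge to $\pi$ in $W^{1,q}$. The maps $f(\pi_K(Mx)/M)$ converge to $u$ in $W^{1,q}$. They are uniformly bounded, so they also converge in $L^p$. Taking $K$ large and applying Lemma B.1 proves (a). ∎

## C. Proof of Theorem 3.2(b) and (c)

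We return to the splitting $X=(x,y)$. Let $\hat x(x,y)\in\mathbb R^{N_0}$ be the output of $g$ in positions $\nu+1,\dots,2\nu$. By Proposition 3.1, for fixed $y$ it is a locally Lipschitz function of $\mathcal H_y(x)\in\mathbb R^m$.

**Part (b).** Wherever $\mathcal H_y$ and $\hat x(\cdot,y)$ are both differentiable, this factorization gives $\ker\nabla\mathcal H_y\subset\ker\nabla_x\hat x$. Thus $\nabla_x\hat x$ has rank at most $m$ almost everywhere, and its trace is at most $m|\nabla g|$. Let $\chi$ be smooth, with $0\le\chi\le1$ and compact support in the interior of $\Omega$. Then

$$
m\|\nabla g\|_q\ge m\|\nabla g\|_1\ge\int\chi\operatorname{div}_x\hat x=-\int\langle\nabla_x\chi,\hat x\rangle.
$$

Along the sequence $g_j$, we have $\hat x\to x$ in $L^1$, so the right side tends to $N_0\int\chi$. Letting $\int\chi\to1$ proves (b).

**An obstruction at every position and scale.** The van Kampen–Flores theorem [16, Theorem 5.1.1] states that every continuous map from the $\bar r$-skeleton of the $(2\bar r+2)$-simplex to $\mathbb R^{2\bar r}$ identifies two points lying in disjoint faces.

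Place $2\bar r+3$ points in general position in $[0,\frac12]^{N_0}$. Let $\Sigma$ be the union of the $\bar r$-simplices they span. Since $N_0\ge2\bar r+1$, simplices without a common vertex are disjoint. They are at distance at least $2\eta$ for some $\eta>0$.

Put $u=|\hat x-x|$. This function is Lipschitz, with $|\nabla u|\le|\nabla g|+1$ and $\|u\|_p\le C\varepsilon$. Fix $y$, a point $a\in[0,\frac12]^{N_0}$ and a scale $0<t\le1$. Since $m\le2\bar r$, the map $\mathcal H_y$ identifies two points of $a+t\Sigma$ at distance at least $2\eta t$. They have the same value of $\hat x$, so

$$
\max_{a+t\Sigma}u(\cdot,y)\ge\eta t. \tag{14}
$$

We will average over $(a,y)$. For every simplex $\Delta$ of $\Sigma$ and every measurable $\varphi\ge0$, Fubini's theorem gives

$$
\iint\Big(\operatorname*{mean}_{a+t\Delta}\varphi(\cdot,y)\Big)\,da\,dy\le\int_\Omega\varphi. \tag{15}
$$

In particular, for almost every $(a,y)$, the function $u$ is differentiable at almost every point of $(a+t\Delta)\times\{y\}$. Its tangential gradient there is bounded by $|\nabla u|$.

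**Part (c) for $q>\bar r$.** Take $t=1$. By (15) and Markov's inequality, we can choose such an $(a,y)$ for which, on all the $\bar r$-simplices simultaneously,

$$
\|u\|_{L^p(a+\Delta)}\le C\varepsilon,\qquad\|\nabla u\|_{L^q(a+\Delta)}\le C\|\nabla u\|_q.
$$

Take a simplex containing a point where $u\ge\eta$. Shrink it towards that point by a factor $\theta\in(0,1]$. Morrey's inequality in dimension $\bar r<q$, applied on the shrunken simplex, gives

$$
\eta\le C\big(\theta^{1-\bar r/q}\|\nabla u\|_q+\theta^{-\bar r/p}\varepsilon\big).
$$

Choose $\theta=(2C\varepsilon/\eta)^{p/\bar r}$, which is at most $1$ for small $\varepsilon$. The second term then contributes $\eta/2$, so $\|\nabla u\|_q\ge c\,\varepsilon^{-p(1/\bar r-1/q)}$. Since $\|\nabla g\|_q\ge\|\nabla u\|_q-1$, the first bound follows.

**Part (c) for $m\le2$.** Now $\bar r=1$, and $\Sigma$ is a complete graph on five vertices. Define

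$$
\varphi_t=\frac ut+|\nabla u|\,\mathbf 1_{\{\eta t/2<u<\eta t\}}.
$$

Consider an edge of $a+t\Sigma$ on which the maximum in (14) is attained. Either $u>\eta t/2$ on the whole edge, or $u$ crosses the interval $(\eta t/2,\eta t)$ along it. The edge has length at most $Ct$. In both cases, the mean of $\varphi_t$ on it is bounded below by a positive constant, for almost every $(a,y)$.

Summing (15) over the ten edges gives $\int_\Omega\varphi_t\ge c$, with $c$ independent of $t$. We also have $\|u\|_1\le C\varepsilon$. For a large constant $C'$, it follows that

$$
\int_{\{\eta t/2<u<\eta t\}}|\nabla u|\ge\frac c2\qquad\text{whenever } C'\varepsilon\le t\le1.
$$

These sets are disjoint for $t=1,\frac12,\frac14,\dots$. Summing over such $t$ gives $\|\nabla u\|_1\ge c'\log(1/\varepsilon)$ for small $\varepsilon$, and the second bound follows. ∎

## D. Proof of Proposition 3.4

The copy map respects causal and block-causal masks. Section C uses only Proposition 3.1, so parts (b) and (c) are unchanged.

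For (a), let $u_i(X)=\rho_i(\sum_j\phi_j(X_j))$ be the unmasked $C^1$ approximation built in Section B. Define $\tilde u_i$ by freezing the tokens outside $V_i$ at independent uniform values in $[0,1]^d$. Since $f_i$ does not depend on those tokens,

$$
\mathbb E\int_\Omega\|\tilde u_i-f_i\|_p^p=\int_\Omega\|u_i-f_i\|_p^p,\qquad
\mathbb E\,\|\nabla\tilde u_i\|_q^q\le\|\nabla u\|_q^q.
$$

For each $i$, Markov's inequality provides frozen values for which both quantities are at most three times their means. Then $d_p(f,\tilde u)\le3\,d_p(f,u)$ and $\|\nabla\tilde u\|_q\le3n\|\nabla u\|_q$.

The frozen tokens add a constant to the sum, which can be absorbed into $\rho_i$. Hence Lemma B.1 applies to $\tilde u$ with the given mask. Starting from a smaller $\varepsilon$ completes the proof. ∎
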